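# Progressive hedging with frozen multipliers on sampled stochastic integer programs: global guarantees and a sharp penalty window

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive hedging (PH) often finds good solutions of stochastic mixed-integer programs when its penalty $\rho$ is well chosen, but the existing theory for large penalties gives only local conclusions. We prove global guarantees for two-stage problems with $N$ independently sampled scenarios, bounded mixed-integer recourse, and inequality linking constraints whose right-hand side has a smooth density. We study the Gauss–Seidel form of PH, with a common quadratic penalty and zero or frozen multipliers.

With zero multipliers and large $\rho$, with high probability every scaled PH step from a feasible point is a subgradient of the true expected-cost problem at a nearby point, up to an error $\tilde O(\rho^{-1/2}+\rho^{1/4}N^{-1/2})$. This bound does not depend on the number of recourse variables. For a continuous first stage and a convex expected cost, PH therefore approximates the global optimum from every feasible start, with polynomially many scenario solves. Under strong convexity, $\rho=N^{2/3}$ gives distance $\tilde O(N^{-1/3})$ from the true optimum and, after projection onto a nearby face, optimality gap $\tilde O(N^{-2/3})$. Without convexity, and with a mixed-integer first stage, the same rates hold for almost every first-stage cost vector. This uses a number of random restarts that depends on the instance and the confidence level, but not on $N$.

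An example shows that the dependence on $\rho$ and $N$ is sharp up to logarithms, so that $1\ll\rho\ll N^2$ is necessary in general. No method can improve the two exponents uniformly over the problem class. Bounded nonzero multipliers add an error of order $\rho^{-1/4}$, with a constant depending on the number of pieces of the recourse function.

**Keywords** Stochastic mixed-integer programming · Progressive hedging · Moreau envelope · Sample average approximation · Cube-root asymptotics

**Mathematics Subject Classification** 90C15 · 90C11 · 90C26 · 62G20

## 1 Introduction

A two-stage stochastic mixed-integer program (SMIP) chooses a decision before the data are known and pays for a mixed-integer correction afterwards [1]. Its scenarios are commonly obtained by sampling. When continuous first-stage variables, such as capacities, are combined with integer recourse, the scenario costs are typically discontinuous. The number of local minima can then grow with the sample, and exact solution is W[1]-hard in the block dimensions [2].

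Progressive hedging (PH) [3] solves one penalised problem per scenario and averages the answers. It was designed for convex problems, but has long been used as an SMIP heuristic [4, 5]. Its success depends strongly on the penalty parameter.

Most theory in the integer case concerns lower bounds. The multipliers of PH give Lagrangian bounds [6], and a Frank–Wolfe variant converges to the Lagrangian dual value [7]. That value can remain a fixed distance below the optimum however many scenarios are drawn (Example 1). Exact decomposition methods close the gap by adding cuts or enlarging the dual [8–10], and dual decomposition has recently been analysed on random binary packing instances [11].

On the primal side, Oliveira et al. [12] combined penalties with Gauss–Seidel iterations. The closest work to ours is that of Christiansen, Dandurand, Eberhard and Oliveira [13]. They view PH with settling multipliers as a Gauss–Seidel method on a regularisation of the SMIP. They prove that its limit points are stationary once the integer variables are fixed, and they relate feasibility to local minima that persist as the penalty grows. Their motivating question was why PH gives excellent solutions for a well-chosen penalty. Their analysis does not bound the cost of the limit, and they report poor solutions when the penalty is raised until continuous first-stage variables agree.

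We answer this question for sampled problems with bounded recourse costs and inequality linking constraints whose right-hand side has a smooth density. The algorithm is that of [13], with equal scenario weights, a quadratic penalty and frozen multipliers. For zero multipliers the results are as follows, with $\tilde O$ hiding logarithms and constants of the instance.

1. With high probability, at all feasible points simultaneously, the scaled PH step is a subgradient of the *true* problem at a nearby point, up to an error $\varepsilon=\tilde O(\rho^{-1/2}+\rho^{1/4}N^{-1/2})$ (Theorem 10). The number of recourse variables does not enter. Thus, when $\varepsilon$ is small, local minima created by sampling can stop the method only near approximately stationary points of the true problem.
2. If the first stage is continuous and the expected cost is convex, every run from a feasible start stops within $O(\varepsilon)$ of the global optimal value of the SMIP. Under strong convexity, the gap is $O(\varepsilon^2)$ after projection onto a nearby face (Theorem 13). The sampled problem itself need not be convex or continuous.
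3. For a mixed-integer first stage, without convexity, the gap $O(\varepsilon^2)$ is attained for almost every first-stage cost vector. The number of random restarts needed depends on the instance and the confidence level, but not on $N$ (Theorem 15).
4. Both terms of $\varepsilon$ are attained (Theorem 17). Up to logarithms, the useful penalties are those with $1\ll\rho\ll N^2$, and the best order is $N^{2/3}$. At that order no method has a better worst-case exponent for the true problem, not even exact solution of the SMIP (Theorem 18).

The upper bounds also allow bounded multipliers that depend on the sample, at the price of one further error term.

The main step is an exchange inequality (Proposition 7). It bounds the displacement of a scenario solution by a difference quotient of the scenario's regularised cost with respect to its right-hand side. In expectation the difference can be moved onto the density. Monotonicity of the recourse function then controls both bias and variance, without counting discontinuities.

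Several related ideas are known. Densities smooth expected integer recourse [14], and their variation controls convex approximations of it [15]. Artificial random smoothing has been used for discontinuous objectives [16] and to escape spurious empirical minima [17]. Uniform convergence of gradients is known for smooth losses [18], and partial Moreau envelopes have been used to decompose problems with nonconvex recourse [19]. The exponent $1/3$ is that of Kim and Pollard [20], and $\rho^{-1/2}$ plays the role of the bandwidth in Horowitz's smoothed estimator [21]. The new point is that the scenario subproblems of PH already perform such a smoothing, and that this determines the quality of its solutions.

Section 2 gives the assumptions and the algorithm. Section 3 treats one scenario, and Sect. 4 treats the sample. Section 5 proves the global guarantees, and Sect. 6 proves their sharpness. Section 7 lists what remains open.

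## 2 Fundamental concepts and algorithmic framework

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector in $\mathbb R^m$. The letter $C$ denotes an absolute constant that may change between occurrences.

The first-stage set $X\subseteq\mathbb R^{n-q}\times\mathbb Z^q$ is defined by finitely many linear inequalities. A scenario is a pair $(\omega,h)$ with $h\in\mathbb R^m$. The component $\omega$ specifies matrices $T$ and $W$, a compact mixed-integer polyhedral set $Y$ of any dimension, and an affine cost $d$. Define

$$v(u):=\min\{d(y)\mid y\in Y,\ Wy\le u\},\qquad f(x):=c^\top x+v(h-Tx).\tag{1}$$

Constraints that do not involve $x$, including equations, may be placed in $Y$. A subscript $s$ refers to the $s$th sampled scenario. The SMIP and the true problem are

$$\zeta_N:=\min_{x\in X}F_N(x),\quad F_N:=\frac1N\sum_{s=1}^Nf_s,\qquad\text{and}\qquad\zeta:=\min_{x\in X}F(x),\quad F:=\mathbb Ef.\tag{2}$$

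**Assumption 1** (SMIP assumptions)

1. The set $X$ is non-empty and has diameter at most $R$, where $R\ge1$.
2. We have $|c|\le1$, $\|T\|_2\le1$, and $0\le d\le1$ on $Y$. If the minimisation in (1) is infeasible, we set $v(u):=1$.
3. The scenarios are independent copies of $(\omega,h)$ on a complete probability space, and $v(u)$ is jointly measurable in $(\omega,u)$.

**Remark 1** For bounded data, part 2 is a choice of units. Under relatively complete recourse the convention for infeasibility does not change (2). Otherwise it imposes a fixed charge on an infeasible scenario. In both cases $v:\mathbb R^m\to[0,1]$ is lower semicontinuous and nonincreasing in each coordinate. For zero multipliers we use no other property of $v$.

**Assumption 2** (Density assumption) There is $\kappa\ge1$ such that, given $\omega$, the vector $h$ has a density $p\in W^{2,1}(\mathbb R^m)$ with

$$\|\partial_ap\|_1\le\kappa|a|,\qquad\|\partial_a\partial_bp\|_1\le\kappa^2|a||b|\qquad(a,b\in\mathbb R^m).$$

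A Gaussian density with covariance $\sigma^2I$ satisfies this with $\kappa=\max\{1,2/\sigma\}$. Every compactly supported $C^2$ density satisfies it for some $\kappa$. The algorithm does not need to know $p$. Integration along segments gives

$$\begin{gathered}\|p(\cdot+a)-p\|_1\le\kappa|a|,\qquad\|\partial_ap(\cdot+b)-\partial_ap\|_1\le\kappa^2|a||b|,\\ \|p(\cdot+a)-p-\partial_ap\|_1\le\tfrac12\kappa^2|a|^2.\end{gathered}\tag{3}$$

**Lemma 3** *Let $w:\mathbb R^m\to[-1,1]$ be measurable, possibly depending on $\omega$.*

1. *For $\tau\ge0$, we have $\mathbb E[w(h-\tau\mathbf 1)-w(h+\tau\mathbf 1)]\le2\sqrt m\,\kappa\tau$.*
2. *The function $x\mapsto\mathbb E\,w(h-Tx)$ has a $\kappa^2$-Lipschitz gradient of norm at most $\kappa$. In particular this applies to $v$, and*

$$\nabla F(x)^\top e=c^\top e+\mathbb E_\omega\int v(h-Tx)\,\partial_{Te}p(h)\,dh.\tag{4}$$

**Proof** Condition on $\omega$. Part 1 follows from a change of variables and the first inequality in (3). For part 2, write the conditional expectation as $\int w(u)p(u+Tx)\,du$. The third inequality in (3) justifies differentiation, and the second gives the Lipschitz constant. □

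We fix a minimiser $x^*$ of $F$ on $X$.

### 2.1 Cross-sections and stationarity

A *cross-section* of $X$ is a non-empty polytope obtained by fixing the integer coordinates. If $q=0$, the only one is $X$. We describe each cross-section by inequalities with unit normals.

For $x\in X$, let $P(x)$ be its cross-section. Let $\mathcal T(x)$ and $\mathcal N(x)$ be the tangent and normal cones of $P(x)$ at $x$. The subgradients of the true problem at $x$ form the set $\nabla F(x)+\mathcal N(x)$, and we put

$$r(x):=\operatorname{dist}\big(0,\nabla F(x)+\mathcal N(x)\big).$$

The definition of the normal cone gives

$$\nabla F(x)^\top(x-y)\le r(x)\,|x-y|\qquad(y\in P(x)).\tag{5}$$

With a penalty $\rho$ we associate the length

$$\delta:=2/\sqrt\rho.$$

**Definition 1** For $z\in X$, take the inequalities of $P(z)$ whose slack at $z$ is at most $4\delta$. The *face projection* $\tilde z$ is the point nearest to $z$ among the points of $P(z)$ at which all these inequalities are tight.

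Computing $\tilde z$ is one convex quadratic program in the first-stage variables.

**Lemma 4** *There is $\theta\ge2$, depending only on the description of $X$, such that the following hold whenever $4\theta\delta\le1$ and $z\in X$.*

1. *The point $\tilde z$ exists, and $|\tilde z-z|\le4\theta\delta$.*
2. *If $e\in\mathcal T(\tilde z)$ is a unit vector, $x\in X$, $t\ge0$ and $|x-z|+t\le4\delta$, then $x+te\in X$.*

**Proof** See Appendix A. □

For $X=[0,1]^n$ one may take $\theta=\max\{3,\sqrt n\}$.

### 2.2 The Gauss–Seidel iteration

Multipliers $\lambda=(\lambda_s)$ are *admissible* if $\sum_s\lambda_s=0$ and $|\lambda_s|\le\Lambda$ for all $s$. They may depend on the sample in any way. For instance, they may come from a bounded number of classical PH iterations at a moderate penalty. A PH step from $z$ is

$$x_s\in\operatorname*{argmin}_{x\in X}\Big\{f_s(x)+\lambda_s^\top(x-z)+\frac\rho2|x-z|^2\Big\},\qquad z^+:=\frac1N\sum_sx_s.\tag{6}$$

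Ties are broken arbitrarily. Each subproblem is a mixed-integer quadratic program in $(x,y)$. The *regularisation* $\Phi(z)$ is the average of the $N$ optimal values in (6).

> **Algorithm 1** PH with frozen multipliers
>
> 1. Choose $z^0\in X$, a penalty $\rho$ and admissible multipliers.
> 2. For $k=0,1,\dots$, compute $z^{k+1}:=(z^k)^+$ by (6).
> 3. As soon as $\rho|z^{k+1}-z^k|\le\delta$, return $z:=z^k$ and its face projection $\tilde z$.

Step 2 is Algorithm 1 of [13] with weights $1/N$, penalty function $\frac12|\cdot|^2$ and constant parameters.

**Assumption 5** (Parameter assumptions) Let $\alpha\in(0,1)$ and $\ell:=n\log(R\rho)+\log(1/\alpha)$.

1. We have $4\theta\delta\le1$, $(1+\Lambda)\delta\le1$ and $N\delta\ge\ell$.
2. Either $\Lambda=0$, or $\Lambda\ge1$ and there is $K\ge1$ such that, for each $\omega$, the function $v$ is affine on every open cell of some arrangement of at most $K$ hyperplanes.

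Such a $K$ exists if the recourse problems have uniformly bounded size and integer ranges, although it may be very large. Assumptions 1, 2 and 5 are in force throughout Sects. 3–5. The error in our results is

$$\varepsilon:=\beta\delta+\sqrt{\frac{\beta\ell}{N\delta}}+K\kappa\sqrt{\Lambda\delta},\qquad\beta:=(\sqrt m+\theta)\kappa^2.\tag{7}$$

The last term is absent when $\Lambda=0$.

## 3 Properties of the scenario regularisation $\varphi$

Fix $\omega$, and display the dependence on the right-hand side:

$$\varphi(z,h):=\min_{x\in X}\Big\{c^\top x+v(h-Tx)+\frac\rho2|x-z|^2\Big\}.\tag{8}$$

The minimum is attained, and $\varphi$ is nonincreasing in $h$.

**Lemma 6** *Let $z\in X$ and $h\in\mathbb R^m$.*

1. *Every solution $x$ of (8), or of a subproblem in (6), satisfies $|x-z|\le\delta$. Hence $z^+\in P(z)$.*
2. *If $|e|=1$ and $0<t\le\delta$, every solution $x$ of the problem defining $\varphi(z-te,h)$ satisfies $|x-z|\le3\delta$.*
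3. *We have $v(h-Tz+\delta\mathbf 1)-\delta\le\varphi(z,h)-c^\top z\le v(h-Tz)$.*

**Proof** Put $\sigma:=|x-z|/\delta$ and compare $x$ with the feasible point $z$. In part 1 this gives

$$2\sigma^2\le1+(1+\Lambda)\delta\sigma\le1+\sigma,$$

so $\sigma\le1$. Since $\delta<1$, the points $x$ and $z$ have the same integer coordinates.

In part 2 the shift of the centre adds at most $\rho t|x-z|\le4\sigma$ to the right-hand side. Thus $2\sigma^2\le1+5\sigma$ and $\sigma\le3$.

In part 3 the upper bound comes from $x=z$. The lower bound follows from part 1, because $h-Tx\le h-Tz+\delta\mathbf 1$. □

**Definition 2** For $z\in X$, a unit vector $e$ and $0<t\le\delta$, let

$$D(z,e):=c^\top e+\frac{\varphi(z,h)-\varphi(z,h+tTe)}t.$$

The next result exchanges a movement of the first-stage decision for a movement of the data.

**Proposition 7** *Let $z\in X$, let $e\in\mathcal T(\tilde z)$ be a unit vector, and let $x\in X$ attain the minimum in (8) to within $\eta\ge0$. Then*

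$$\rho(z-x)^\top e\le D(z,e)+\frac\eta t+\frac{\rho t}2.\tag{9}$$

*In particular, $D(z,e)\ge-6/\delta$.*

**Proof** Let $x'$ solve the problem defining $\varphi(z-te,h)$. By Lemmas 6(2) and 4(2), we have $x'+te\in X$. The point $x'+te$ with right-hand side $h+tTe$ has the same recourse problem as $x'$ with right-hand side $h$. Therefore

$$\varphi(z,h+tTe)\le\varphi(z-te,h)+tc^\top e.$$

Using $x$ as a candidate in the problem defining $\varphi(z-te,h)$ gives

$$\varphi(z-te,h)\le\varphi(z,h)+\eta+\rho t(x-z)^\top e+\tfrac12\rho t^2.$$

Together these yield (9). For an exact minimiser, (9) and Lemma 6(1) give $D\ge-\rho\delta-\rho t/2\ge-6/\delta$. □

**Lemma 8** *For every $z\in X$ and every unit vector $e$,*

$$|\mathbb ED(z,e)-\nabla F(z)^\top e|\le\beta\delta,\qquad\mathbb E|D(z,e)|\le3\beta.$$

**Proof** Condition on $\omega$. Put $a:=Te$ and $w(h):=\varphi(z,h)-c^\top z$, so that $|a|\le1$ and $|w|\le1$. Then

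$$\mathbb E_hD-c^\top e=\int w(h)\,\frac{p(h)-p(h-ta)}t\,dh.$$

By (3), this is within $\kappa^2t/2$ of $\int w\,\partial_ap$. Write $v_z(h):=v(h-Tz)$. Lemma 6(3) and a change of variables give

$$\begin{aligned}\Big|\int(w-v_z)\,\partial_ap\Big|&\le\int\big[v_z(h)-v_z(h+\delta\mathbf 1)+\delta\big]\,|\partial_ap(h)|\,dh\\&\le\int v_z(h)\big[\,|\partial_ap(h)|-|\partial_ap(h-\delta\mathbf 1)|\,\big]\,dh+\kappa\delta\\&\le\sqrt m\,\kappa^2\delta+\kappa\delta.\end{aligned}$$

The total error is at most $(\sqrt m+\frac32)\kappa^2\delta\le\beta\delta$. Comparison with (4) proves the first claim.

By monotonicity, both $w(h)$ and $w(h+ta)$ lie between $w(h+t\mathbf 1)$ and $w(h-t\mathbf 1)$. Lemma 3(1) then gives $\mathbb E|D|\le1+2\sqrt m\,\kappa\le3\beta$. □

## 4 The theory of the sampled regularisation

From now on we take

$$t:=\delta^3\ \text{ if }\Lambda=0,\qquad t:=\sqrt{\Lambda\delta^3}\ \text{ if }\Lambda\ge1.$$

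In both cases $\delta^3\le t\le\delta$.

**Definition 3** Let $U(z,e)$ be the truncation of $D(z,e)$ to $[-6/\delta,6/\delta]$. A scenario is *flat at $z$* if $v$ is affine on the open ball of radius $3\delta$ about $h-Tz$.

By Lemma 8, the variance of $U$ is $O(\beta/\delta)$, although its range has order $1/\delta$. This is the source of the second term in (7).

**Lemma 9** *There is an event $\mathcal E$ of probability at least $1-\alpha$ on which the following hold for all $z\in X$ and all unit vectors $e$.*

1. $\frac1N\sum_sU_s(z,e)\le\mathbb EU(z,e)+C\varepsilon$.
2. *If $\Lambda\ge1$, the fraction of scenarios that are not flat at $z$ is at most $CK\kappa\delta$.*
3. $\frac1N\sum_s\big[v_s(h_s-T_sz)-v_s(h_s-T_sz+\delta\mathbf 1)\big]\le C\beta\delta$.
4. $|(F_N-F)(z)-(F_N-F)(x^*)|\le C\big(\varepsilon\sqrt{\delta|z-x^*|}+\varepsilon^2/\beta\big)$.

**Proof** See Appendix A. □

The next theorem is the central result. It requires no convexity.

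**Theorem 10** *On $\mathcal E$, for every $z\in X$, all admissible multipliers and every choice of solutions in (6),*

$$\operatorname{dist}\big(\rho(z-z^+),\ \nabla F(\tilde z)+\mathcal N(\tilde z)\big)\le C\varepsilon.\tag{10}$$

**Proof** Let $e\in\mathcal T(\tilde z)$ be a unit vector, and put

$$G_s:=\rho(z-x_s)^\top e-\lambda_s^\top e.$$

The average of the $G_s$ is $\rho(z-z^+)^\top e$. Lemma 6(1) gives $G_s\le4/\delta+\Lambda\le5/\delta$. We claim that

$$G_s\le D_s(z,e)+E_s,\qquad\text{where }E_s\ge0\text{ and }\frac1N\sum_sE_s\le C\varepsilon.\tag{11}$$

If $\Lambda=0$, Proposition 7 with $\eta=0$ gives (11) with $E_s=\rho t/2=2\delta$.

Suppose that $\Lambda\ge1$. Both $x_s$ and any solution of (8) lie within $\delta$ of $z$. Hence $x_s$ solves (8) to within $\eta=2\Lambda\delta$. Proposition 7 and $\Lambda\le\sqrt{\Lambda/\delta}$ give

$$G_s\le D_s+5\sqrt{\Lambda/\delta}.$$

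For a flat scenario we can do better. Let $g$ be the gradient of $v_s$ on the ball in Definition 3. The problems defining $\varphi_s(z,h_s)$ and $\varphi_s(z,h_s+tT_se)$ may both be restricted to $|x-z|\le\delta$. There their objectives differ by the constant $tg^\top T_se$, so

$$D_s=(c-T_s^\top g)^\top e.$$

By Lemma 4(2), $e$ is a feasible direction at $x_s$. Optimality of $x_s$ implies

$$\big(c-T_s^\top g+\lambda_s+\rho(x_s-z)\big)^\top e\ge0,$$

which says that $G_s\le D_s$. We may therefore take $E_s=0$ for flat scenarios and $E_s=5\sqrt{\Lambda/\delta}$ for the others. By Lemma 9(2), the average is at most $CK\kappa\sqrt{\Lambda\delta}$. This proves (11).

Since $G_s\le6/\delta$, (11) implies $G_s\le U_s+E_s$. The last assertion of Proposition 7 gives $U\le D$ for every scenario. Lemmas 9(1) and 8 now yield

$$\rho(z-z^+)^\top e\le\mathbb ED(z,e)+C\varepsilon\le\nabla F(z)^\top e+C\varepsilon.$$

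Also $|\nabla F(z)-\nabla F(\tilde z)|\le4\theta\kappa^2\delta\le4\varepsilon$. Thus $\rho(z-z^+)-\nabla F(\tilde z)$ has inner product at most $C\varepsilon$ with every unit vector of $\mathcal T(\tilde z)$. Its distance from the polar cone $\mathcal N(\tilde z)$ is therefore at most $C\varepsilon$. □

**Remark 2** If $q=0$ and all slacks at $z$ exceed $4\delta$, then (10) reads

$$z^+=z-\rho^{-1}\big(\nabla F(z)+O(\varepsilon)\big).$$

The gradient $\nabla F$ includes the expected effect of the jumps of the recourse cost. For pure integer recourse, the derivative of $F_N$ misses this effect entirely, since it equals $c$ almost everywhere.

## 5 Analysis of the Gauss–Seidel sequence

**Proposition 11** *All iterates of Algorithm 1 lie in $P(z^0)$, the values $\Phi(z^k)$ are nonincreasing, and the algorithm stops within $2R\rho^2$ iterations. On $\mathcal E$, its output satisfies $r(\tilde z)\le C\varepsilon$, and*

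$$0\le F_N(x)-\Phi(x)\le C\varepsilon\qquad(x\in X).\tag{12}$$

**Proof** The first claim is Lemma 6(1). Use the solutions $x_s$ at $z$ as candidates at $z^+$. Since $z^+$ is their mean and the multipliers sum to zero,

$$\Phi(z^+)\le\Phi(z)-\frac\rho2|z-z^+|^2.$$

Every iteration that does not stop therefore lowers $\Phi$ by more than $2/\rho^2$. By Lemma 6(1), $|\Phi(x)-c^\top x|\le1$ on $X$, so $\Phi$ varies by at most $3R$ there. This gives the iteration bound.

The bound on $r(\tilde z)$ follows from Theorem 10, the stopping test and $\delta\le\varepsilon$.

The left inequality in (12) follows by using the centre as a candidate in each subproblem. For the right inequality, Lemma 6(1) shows that the $s$th optimal value at centre $x$ is at least

$$c^\top x+v_s(h_s-T_sx+\delta\mathbf 1)-(1+\Lambda)\delta.$$

Now apply Lemma 9(3) and $\Lambda\delta\le\sqrt{\Lambda\delta}\le\varepsilon$. □

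The next lemma transfers an optimality gap from the true problem to the SMIP.

**Lemma 12** *Suppose that $F(x)\ge\zeta+\frac\mu2|x-x^*|^2$ on $X$, where $0<\mu\le\kappa^2$. On $\mathcal E$, if $y\in X$ satisfies $F(y)-\zeta\le A\varepsilon^2/\mu$ with $A\ge1$, then $F_N(y)-\zeta_N\le CA\varepsilon^2/\mu$.*

**Proof** For $x\in X$, put $\sigma:=\mu|x-x^*|/\varepsilon$. Since $\delta\le\varepsilon/\beta\le\varepsilon/\mu$, the error in Lemma 9(4) is at most $C(\sqrt\sigma+1)\varepsilon^2/\mu$. Hence

$$F_N(x)-F_N(x^*)\ge\big(\tfrac12\sigma^2-C\sqrt\sigma-C\big)\frac{\varepsilon^2}\mu\ge-C\frac{\varepsilon^2}\mu\qquad(x\in X).$$

At $x=y$ we have $\sigma^2\le2A$, so the same estimate gives $F_N(y)-F_N(x^*)\le CA\varepsilon^2/\mu$. Subtract the two bounds. □

### 5.1 Convex expected cost

**Theorem 13** *Let $q=0$ and let $F$ be convex on $X$. With probability at least $1-\alpha$, the following hold for all starting points in $X$, all admissible multipliers and all choices of subproblem solutions.*

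1. *The output of Algorithm 1 satisfies*

$$F(z)-\zeta\le CR\varepsilon,\qquad F_N(z)-\zeta_N\le CR\varepsilon,\qquad|\Phi(z)-\zeta_N|\le CR\varepsilon.$$

2. *If $F$ is $\mu$-strongly convex on $X$, with $0<\mu\le\kappa^2$, then*

$$|z-x^*|\le\frac{C\varepsilon}\mu,\qquad F(\tilde z)-\zeta\le\frac{C\varepsilon^2}\mu,\qquad F_N(\tilde z)-\zeta_N\le\frac{C\varepsilon^2}\mu.$$

**Proof** Work on $\mathcal E$. Convexity, (5) and Proposition 11 give

$$F(\tilde z)-\zeta\le\nabla F(\tilde z)^\top(\tilde z-x^*)\le C\varepsilon|\tilde z-x^*|.\tag{13}$$

Part 1: We may assume $\varepsilon\le1$, since all three quantities are at most $3R$. We have

$$|F(z)-F(\tilde z)|\le4(1+\kappa)\theta\delta\le8\varepsilon,$$

so (13) gives the first bound. By Lemma 9(4), $F_N-F$ is within $CR\varepsilon$ of a constant on $X$. This gives the second bound, and (12) gives the third.

Part 2: Strong convexity and optimality of $x^*$ show that the middle term of (13) is at least $\mu|\tilde z-x^*|^2$. Thus $|\tilde z-x^*|\le C\varepsilon/\mu$, and (13) gives the second bound. The first follows from $|z-\tilde z|\le4\theta\delta\le4\varepsilon/\mu$. Lemma 12 gives the third. □

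**Remark 3** Integer recourse is compatible with convexity of $F$. Let $v_0$ and $F_0$ be obtained by replacing $Y$ with its convex hull. Suppose that $F_0$ is $\mu_0$-strongly convex on $X$. Suppose also that, almost surely, $v-v_0\le g$ at $h-Tx$ for all $x\in X$. On $X$ we then have

$$F(x)-F_0(x)=\mathbb E\min\{g,(v-v_0)(h-Tx)\}.$$

By Lemma 3, the right-hand side has a $g\kappa^2$-Lipschitz gradient. So $F$ is strongly convex whenever $g\kappa^2<\mu_0$.

### 5.2 General expected cost and a mixed-integer first stage

**Lemma 14** *Fix $X$ and the scenario distribution. For almost every $c$, the minimiser $x^*$ is unique, and there are $\mu\in(0,1]$ and $\Delta>0$ with the following properties.*

1. *For all $x\in X$, we have $F(x)\ge\zeta+\frac\mu2|x-x^*|^2$.*
2. *If $x\in X$ and $F(x)\le\zeta+\Delta$, then $x\in P(x^*)$ and $r(x)\ge\mu|x-x^*|$.*

**Proof** See Appendix A. □

**Theorem 15** *Fix $X$, the scenario distribution, and a probability measure $\nu$ on $X$ with full support. For almost every $c$ in the unit ball there are $\gamma,\varepsilon_0,C_0>0$, independent of $N$, $\rho$, $\alpha$ and the multipliers, with the following property.*

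*Suppose that $\varepsilon\le\varepsilon_0$. Run Algorithm 1, with common parameters, from $M$ independent points drawn from $\nu$. Keep the output with the least value of $\Phi$. With probability at least $1-\alpha-(1-\gamma)^M$,*

$$|z-x^*|\le C_0\varepsilon,\qquad F(\tilde z)-\zeta\le C_0\varepsilon^2,\qquad F_N(\tilde z)-\zeta_N\le C_0\varepsilon^2.$$

**Proof** Take $c$, $\mu$ and $\Delta$ as in Lemma 14. Let

$$\gamma:=\nu\{x\in X\mid F(x)<\zeta+\Delta/2\}>0.$$

With the stated probability, $\mathcal E$ holds and some starting point $z^0$ lies in this set.

Assume $\varepsilon_0\le1$. By (12) and Lemma 9(4), $\Phi-F$ is within $CR\varepsilon$ of a constant on $X$. The selected output has $\Phi(z)\le\Phi(z^0)$, and $|F(z)-F(\tilde z)|\le8\varepsilon$. Hence

$$F(\tilde z)\le\zeta+\Delta/2+CR\varepsilon\le\zeta+\Delta$$

if $\varepsilon_0$ is small enough. Lemma 14(2) and Proposition 11 give $\tilde z\in P(x^*)$ and $|\tilde z-x^*|\le C\varepsilon/\mu$. As $|z-\tilde z|\le4\varepsilon$, the first bound follows.

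By (5) and the Lipschitz continuity of $\nabla F$,

$$F(\tilde z)-\zeta\le r(\tilde z)|\tilde z-x^*|+\tfrac12\kappa^2|\tilde z-x^*|^2.$$

This gives the second bound. Lemmas 14(1) and 12 give the third. □

The constant $\gamma$ can be exponentially small in $n$. At these penalties, the first-stage integer variables are selected by the restarts and are not changed by the iterations.

**Corollary 16** *Take zero multipliers, $\rho=N^{2/3}$ and $\alpha=1/N$. If $N\ge(8\theta)^3$ and $2N^{2/3}\ge\ell$, then Assumption 5 holds and*

$$\varepsilon\le\big(2\beta+\sqrt{2\beta n\log(RN)}\big)N^{-1/3}.$$

*Each run solves at most $2RN^{7/3}$ scenario subproblems. In Theorems 13(2) and 15, the distance is $O(N^{-1/3}\sqrt{\log N})$ and both gaps are $O(N^{-2/3}\log N)$.*

**Proof** Substitute $\delta=2N^{-1/3}$ and $\ell\le2n\log(RN)$ in (7), and use Proposition 11. □

In the setting of Theorem 13, the sample size and the number of scenario solves needed for a given accuracy are therefore polynomial in $n$, $m$, $\kappa$, $\theta$, $R$ and the inverse accuracy.

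**Remark 4** Exact consensus can be enforced afterwards. Continue from $z$, multiplying the penalty by a fixed $b>1$ at each iteration. By Lemma 6(1), all scenario solutions converge to one point of $X$ within $\delta/(1-b^{-1/2})$ of $z$.

The same bound shows that geometric growth from a large initial penalty confines PH to a small neighbourhood of its start. This is consistent with the poor consensus solutions reported in [13], although the instances used there do not satisfy Assumption 2.

## 6 Sharpness of the penalty window

**Example 1** Let $X=[0,1]$ and $c=\frac12$. The recourse problem is

$$\min\{y\mid x+2y\ge\xi,\ y\in\{0,1\}\}.$$

The demand $\xi=-h$ has a smooth density $p$ supported in $[-1,2]$, with $p(u)=\frac34-\frac u2$ on $[0,1]$. Assumptions 1 and 2 hold, and recourse is relatively complete. On $X$,

$$f(x)=\tfrac x2+1_{\{\xi>x\}},\qquad F'(x)=\tfrac12-p(x)=\tfrac12\big(x-\tfrac12\big).$$

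Thus $F$ is strongly convex and $x^*=\frac12$.

Every sampled demand in $(0,1)$ is a strict local minimiser of $F_N$. These points become dense in $X$, so local optimality says nothing about quality.

The Lagrangian bound does not approach the optimum either. It is the minimum of the average of the convex envelopes of the $f_s$ on $X$. If $\frac12<\xi_s\le1$, the envelope at $x=\frac12$ is at least $\frac12$ below $f_s$. This event has probability $3/16$, so the duality gap is asymptotically at least $3/32$.

**Theorem 17** *In Example 1 there is $\gamma>0$ with the following property. Take any $N\ge1$, any $\rho\ge128$, zero multipliers and $z^0\in[0,\frac14]$. With probability at least $\gamma$, all iterates of (6) satisfy*

$$x^*-z^k\ge\gamma\min\{1,\ \rho^{-1/2}+\rho^{1/4}N^{-1/2}\}.$$

*If $\rho/N^2\to\infty$, then with probability tending to one all iterates remain in $[0,\frac14]$.*

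**Proof** Put $a:=\sqrt{2/\rho}\le\frac18$. Fix $\bar z\in[\frac14,\frac12]$, and let $u:=\bar z-a^2/4$. Up to a constant, the scenario objective at centre $\bar z$ is

$$1_{\{\xi_s>x\}}+(x-u)^2/a^2.$$

Almost surely its minimiser is unique. It equals $\xi_s$ if $u<\xi_s<u+a$, and it equals $u$ otherwise. Hence

$$\rho(\bar z^+-\bar z)=\frac1N\sum_sZ_s-\frac12,\qquad Z_s:=\frac{2(\xi_s-u)}{a^2}\,1_{\{u<\xi_s<u+a\}}.\tag{14}$$

The average in (14) is a kernel density estimate with bandwidth $a$. Since $p$ is affine with values in $[\frac14,\frac34]$ on $[0,1]$,

$$\mathbb EZ_s=p(u+2a/3),\qquad0\le Z_s\le\frac2a,\qquad\operatorname{Var}Z_s\ge\frac1{3a}-\frac9{16}\ge\frac1{4a}.$$

Scenario solutions are nondecreasing in the centre, as one sees by adding the optimality inequalities for two centres. So if $\bar z^+\le\bar z$, iterates that start at or below $\bar z$ never exceed it. It remains to choose $\bar z$.

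Suppose first that $Na\ge6400$, and take $\bar z:=\frac12-\frac a2-(Na)^{-1/2}$. Then

$$\mathbb EZ_s-\frac12=\frac12\Big(\frac a2+(Na)^{-1/2}+\frac{a^2}4-\frac{2a}3\Big)\le\frac12(Na)^{-1/2}.$$

This is at most the standard deviation of the average in (14). Thus $\bar z^+\le\bar z$ whenever the standardised average is at most $-1$. By the Berry–Esseen theorem, this has probability at least $0.15-4/\sqrt{Na}\ge0.1$.

Suppose next that $Na<6400$, and take $\bar z:=\frac14$. With probability at least $(1-a)^N\ge e^{-2Na}$, no demand lies in $(u,u+a)$. In that case $\bar z^+<\bar z$. This probability is bounded away from zero, and it tends to one when $\rho/N^2\to\infty$. □

Up to logarithms, Theorem 17 matches the distance bound of Theorem 13(2) for zero multipliers. Next we show that the rate at $\rho=N^{2/3}$ cannot be improved by a different algorithm. The proof is the standard two-point argument [22].

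**Theorem 18** *There are $\kappa$ and $\gamma>0$ with the following property. Take any $N$ and any rule that computes $\hat x\in X$ from the sample. The density in Example 1 can be replaced by one satisfying Assumption 2 with this $\kappa$, for which $F$ is $\frac14$-strongly convex and, with probability at least $7/16$,*

$$|\hat x-x^*|\ge\gamma N^{-1/3},\qquad F(\hat x)-\zeta\ge\gamma N^{-2/3}.$$

**Proof** Fix a smooth function $w$ supported in $(-1,1)$, with $\int w=0$, $w(0)>0$ and $|w'|\le\frac14$. Then $|w|\le\frac14$. Put $b:=N^{-1/3}/4$ and

$$p_\pm(u):=p(u)\pm b\,w\big((u-\tfrac12)/b\big).$$

These are densities, and their first two derivatives are bounded in $L^1$ independently of $N$.

The corresponding objectives satisfy $\frac14\le F_\pm''\le\frac34$ on $X$, and $F_\pm'(\frac12)=\mp bw(0)$. Their minimisers therefore lie on opposite sides of $\frac12$, each at distance at least $bw(0)$.

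Where the densities differ, both exceed $\frac14$. Their Kullback–Leibler divergence is thus at most

$$\int\frac{(p_+-p_-)^2}{p_-}\le2b^3=\frac1{32N}.$$

By Pinsker's inequality, the two laws of the sample have total variation distance at most $\frac18$. Consequently

$$\mathbb P_+(\hat x\le\tfrac12)+\mathbb P_-(\hat x>\tfrac12)\ge\tfrac78.$$

Under one of the two laws, $|\hat x-x^*|\ge bw(0)$ with probability at least $7/16$. Strong convexity gives the bound on the cost. □

## 7 Conclusions

For sampled problems with smoothly distributed right-hand sides, the penalty of PH acts as a bandwidth $\rho^{-1/2}$. A small penalty biases the solution. A very large penalty lets too few scenarios detect a nearby jump in their recourse cost, and the method stalls. Between these regimes, PH with frozen multipliers follows the true expected cost through the local minima created by sampling. This yields global guarantees under convexity, and generic global guarantees with restarts.

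Several cases remain open. Classical multiplier updates at a large penalty can produce multipliers of order $\sqrt\rho$, for which (7) is not small. We do not know whether the multiplier term in (7) is sharp. The analysis also does not cover the adaptive scenario weights of [13], deterministic linking rows, or more than two stages. Finally, it does not explain how PH selects first-stage integer variables at moderate penalties.

## Appendix A: Proofs of selected results

### A.1 Proof of Lemma 4

Fix a cross-section $P$ and a subset $I$ of its inequalities. Let $s_I(z)$ be the largest slack at $z$ among the inequalities in $I$, with $s_\emptyset:=0$. Let $P_I$ be the set of points of $P$ at which they are all tight.

If $P_I$ is non-empty, Hoffman's error bound [23] gives a constant $\theta_I$ with

$$\operatorname{dist}(z,P_I)\le\theta_Is_I(z)\qquad(z\in P).$$

If $P_I$ is empty, then $s_I$ has a positive minimum on $P$. In that case let $\theta_I$ exceed the reciprocal of this minimum. Take $\theta$ to be the largest of $2$ and these finitely many constants.

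For the set $I$ in Definition 1 we have $s_I(z)\le4\delta\le1/\theta$. Hence $P_I$ is non-empty, and part 1 follows.

In part 2, we have $|x-z|\le4\delta\le\frac12$, so $x\in P(z)$. The inequalities in $I$ are tight at $\tilde z$, so moving along $e$ does not reduce their slacks. The other inequalities have slack greater than $4\delta$ at $z$, and $|x+te-z|\le4\delta$. Thus $x+te\in P(z)$. □

### A.2 Proof of Lemma 9

Put $\tau:=t\delta^3/(4R)$, so that $\delta^6/(4R)\le\tau\le\delta^2$. Choose $\tau$-nets inside $X$ and inside the unit sphere. The number of pairs $(z',e')$ of net points can be kept below

$$(3R/\tau)^n(3/\tau)^n\le(R\rho)^{Cn}.$$

To each pair we attach at most six functions $Z$ of the scenario. If $|Z|\le B$ and $\mathbb E|Z|\le L$, then $\operatorname{Var}Z\le BL$. Bernstein's inequality [24] and a union bound show that, with probability at least $1-\alpha$, all these functions satisfy

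$$\Big|\frac1N\sum_sZ_s-\mathbb EZ\Big|\le C\Big(\sqrt{\frac{BL\ell}N}+\frac{B\ell}N\Big).\tag{A1}$$

Let $\mathcal E$ be this event. Given $(z,e)$, choose net points with $|z-z'|\le\tau$ and $|e-e'|\le\tau$.

Part 1: The function $\varphi(\cdot,h)$ is $\rho R$-Lipschitz on $X$, and $2\rho R\tau/t=2\delta$. Monotonicity in $h$ therefore gives $|U(z,e)-U(z',e')|\le V$, where

$$V:=\min\Big\{\frac{12}\delta,\ 3\delta+\frac{\varphi(z',h+tTe'-t\tau\mathbf 1)-\varphi(z',h+tTe'+t\tau\mathbf 1)}t\Big\}.$$

Lemma 3(1) gives $\mathbb EV\le3\delta+2\sqrt m\,\kappa\tau\le5\beta\delta$. By this and Lemma 8, we may apply (A1) to $U(z',e')$ and to $V$, with $B=12/\delta$ and $L=3\beta$. Since $\ell\le N\delta$, both deviations are at most $C\varepsilon$. Hence

$$\frac1N\sum_sU_s(z,e)\le\mathbb EU(z,e)+2\mathbb EV+C\varepsilon\le\mathbb EU(z,e)+C\varepsilon.$$

Part 2: If a scenario is not flat at $z$, then $v$ is not affine on the open ball of radius $4\delta$ about $h-Tz'$. Let $Z$ be the indicator of the latter event. That event requires $h-Tz'$ to be within $4\delta$ of one of the $K$ hyperplanes.

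Given $\omega$, the component of $h$ along any unit vector has a density of total variation at most $\kappa$. This density is therefore bounded by $\kappa/2$. It follows that $\mathbb EZ\le4K\kappa\delta$. Apply (A1) with $B=1$, and use $\ell/N\le\delta$.

Part 3: The summand is at most

$$Z:=v(h-Tz'-\delta\mathbf 1)-v(h-Tz'+2\delta\mathbf 1).$$

We have $0\le Z\le1$ and, by Lemma 3(1), $\mathbb EZ\le3\beta\delta$. Apply (A1) as in part 2.

Part 4: The quantity $v(h-Tz)-v(h-Tx^*)$ lies between $Z^-$ and $Z^+$, where

$$Z^\pm:=v(h-Tz'\mp\tau\mathbf 1)-v(h-Tx^*).$$

Lemma 3(1) gives $\mathbb E(Z^+-Z^-)\le2\beta\tau$. Put $\sigma:=|z'-x^*|+\tau$. Both terms of $Z^\pm$ lie between $v(h-Tx^*+\sigma\mathbf 1)$ and $v(h-Tx^*-\sigma\mathbf 1)$, so $\mathbb E|Z^\pm|\le2\beta\sigma$. By (A1) with $B=1$, the expression in part 4 is at most

$$2\beta\tau+C\Big(\sqrt{\frac{\beta\ell\,(|z-x^*|+2\tau)}N}+\frac\ell N\Big).$$

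By (7), we have $\beta\ell/N\le\varepsilon^2\delta$, and both $\beta\tau$ and $\ell/N$ are at most $\varepsilon^2/\beta$. The claim follows. □

### A.3 Proof of Lemma 14

We use a Sard-type argument, as in the study of generic optimality conditions [25], applied to Robinson's normal map [26].

The concave function $c\mapsto\zeta$ is differentiable almost everywhere. Every minimiser of $F$ is a supergradient of it, so the minimiser is unique for almost every $c$.

Let $Q(x):=\mathbb E\,v(h-Tx)$, which does not depend on $c$. For each cross-section $P$, with Euclidean projection $\Pi$, define the Lipschitz map

$$\Psi(w):=\nabla Q(\Pi w)+w-\Pi w\qquad(w\in\mathbb R^n).$$

By Rademacher's theorem and the area formula [27], the points at which $\Psi$ has no derivative or a singular derivative are mapped to a null set. There are finitely many cross-sections. So, for almost every $c$, each of these maps has an invertible derivative at every solution of $\Psi(w)=-c$.

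Fix a vector $c$ with both properties, and let $P:=P(x^*)$. The point $w^*:=x^*-\nabla F(x^*)$ satisfies $\Pi w^*=x^*$ and $\Psi(w^*)=-c$. Hence there is $\mu_1\in(0,1]$ such that

$$|\Psi(w)+c|\ge\mu_1|w-w^*|$$

for $w$ near $w^*$. We claim that

$$r(x)\ge\mu_1|x-x^*|\qquad\text{for }x\in P\text{ near }x^*.\tag{A2}$$

We may assume $r(x)\le|x-x^*|$. Choose $u\in\mathcal N(x)$ with $|\nabla F(x)+u|=r(x)$, and put $w:=x+u$. Then $\Pi w=x$ and $|w-w^*|\le(2+\kappa^2)|x-x^*|$. Since $\Pi$ is nonexpansive,

$$r(x)=|\Psi(w)+c|\ge\mu_1|w-w^*|\ge\mu_1|x-x^*|.$$

This proves (A2).

Now let $x\in P$ be near $x^*$, with $\sigma:=|x-x^*|/2>0$. Ekeland's variational principle gives $y\in P$ with $|y-x|\le\sigma$ and $r(y)\le(F(x)-\zeta)/\sigma$. By (A2), $r(y)\ge\mu_1\sigma$. Thus

$$F(x)-\zeta\ge\tfrac14\mu_1|x-x^*|^2.$$

Near $x^*$, the set $X$ coincides with $P$. Outside any neighbourhood of $x^*$, the function $F-\zeta$ is bounded away from zero on $X$, by compactness and uniqueness. Both assertions follow for sufficiently small $\mu$ and $\Delta$. □
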